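\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\title{Isotropic Action Noise Penalties Cannot Replace Denoising\\ in Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) must find out which actions the data support. Diffusion policies do so by learning the direction from a noisy action back to the data. Penalized Action Noise Injection (PANI) learns only the distance, as a penalty in the $Q$-function. With exact learning across noise levels, both determine the behavior policy. We prove that they are superpolynomially far apart once learning is approximate. We construct problems with $d$-dimensional actions, Lipschitz rewards and perfect expert data in which, for every rotation-invariant noise and every distance penalty of polynomial size, one critic is within $\exp(-\Omega(d^{1/4}))$ of the optimal loss in all problems simultaneously. No rule for extracting a policy from critics of this accuracy can guarantee a return above $\exp(-\Omega(d^{1/4}))$, even with unlimited computation. A diffusion policy of inverse-polynomial accuracy has return close to one. The cause is a pair of distributions whose likelihood ratio is almost unchanged by isotropic noise, and the same mechanism defeats noise-level classification in generative modeling. Finally, we show that shifting one coordinate of the noise, and telling the critic the shift, gives PANI a polynomial guarantee for every behavior policy.
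\end{abstract}

\section{Introduction}

An offline RL agent cannot test its actions, so it needs a description of the actions that appear in its data. Diffusion policies obtain one by denoising \citep{wang,lu}. This description is reliable in a strong sense: inverse-polynomial excess denoising loss suffices to approximately sample any bounded distribution \citep{chen,benton}.

\citet{oh} ask whether offline RL needs diffusion models at all. Their method, PANI, perturbs a dataset action $a$ to $a'$ and lowers the regression target of the critic by $\|a-a'\|^2$. With a hybrid noise distribution that mixes many scales, it is competitive with diffusion policies on standard benchmarks. They prove that, in finite MDPs with small noise, the \emph{exact} minimizer of the objective avoids out-of-distribution (OOD) actions, and they identify the choice of noise as the remaining difficulty. This leaves a basic question open. Is there a choice of noise, penalty and actor for which a small PANI loss guarantees what a small denoising loss guarantees?

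We show that for isotropic noise the answer is no. We make three contributions. First, we prove a \textbf{separation between noise penalties and denoising} (Theorem~\ref{thm:main}). It covers Gaussian, isotropic Laplace and hybrid noise, critics that are told the noise level, and all methods of policy extraction. Second, we construct \textbf{noise-invariant distributions}, which are easy to tell apart but whose likelihood ratio barely changes when noise is added. They also show that noise-level classification does not stably determine a distribution (Theorem~\ref{thm:clf}). Third, we show that \textbf{shifted noise injection} removes the obstruction while keeping a scalar critic and the squared-distance penalty (Theorem~\ref{thm:pos}).

\section{Preliminaries}

We write $\varphi_v$ for the density of $\mathcal N(0,vI)$, $Z$ for a standard Gaussian vector, and $\omega_r$ for the uniform law on the sphere of radius $r$. The dimension will be clear from context. The total mass norm of a signed measure is $\|\cdot\|_1$, and $\TV(p,q)=\frac12\|p-q\|_1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

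\paragraph{Offline RL}
We consider MDPs that terminate after one step, which only strengthens a lower bound. A state $s$ is drawn from a fixed distribution, an action $a\in\A=[-1,1]^d$ from the behavior policy $p_D(\cdot\mid s)$, and a reward $y\in[0,1]$ with conditional mean $R(s,a)$ is observed. The Bellman target is then $y$. The return of a policy is $\eta(\pi)=\E_{s,\,a\sim\pi(\cdot\mid s)}R(s,a)$.

\textbf{Related work}, including the origin of the tools we use, is discussed in Appendix~\ref{app:related}.

\section{Motivation}

There is a good reason to expect a noise penalty to be as informative as a denoiser. Fix a state, let $a'=a+\sqrt t Z$, and let $p_t$ be the density of $a'$. Differentiating the Gaussian density gives the standard identities
\begin{equation}\label{eq:tweedie}
\E[a-a'\mid a']=t\,\nabla\log p_t(a'),\qquad
\E[\|a-a'\|^2\mid a']=td+2t^2\,\partial_t\log p_t(a').
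\end{equation}
A diffusion model learns the spatial derivative of $\log p_t$. The penalty term of a PANI critic that is told $t$ learns the time derivative. Since $(2\pi t)^{d/2}p_t\to1$ pointwise as $t\to\infty$, the time derivative also determines every $p_t$, and hence the behavior policy.

A learned critic, however, is accurate only on average over noisy dataset actions. This alone is enough to mislead a greedy actor, which can be attracted by a narrow spike. Such an example does not settle the question, because a more careful actor could ignore the spike. Denoisers are also accurate only on average, and diffusion samplers succeed by staying where they are accurate. To separate the two objectives, we must show that the information is missing from the critic altogether.

\section{Isotropic Action Noise Injection}

We first define a class of objectives that contains PANI and its natural variants.

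\begin{definition}[Isotropic Scheme]\label{def:scheme}
At each state $s$, independently of $(a,y)$, an isotropic scheme draws side information $\xi$, a bit $J$ and a vector $z\in\R^d$ whose law given $(\xi,J)$ is rotation invariant. The noisy action $a'$ and penalty $P$ are
\[
\begin{array}{lll}
a'=a+z, & P=h(s,\xi,\|z\|), & \text{if } J=0,\\[2pt]
a'\sim\mathcal U(\A)\text{ independently}, & P=\lambda\|a-a'\|^2, & \text{if } J=1,
\end{array}
\]
where $h$ is any measurable function. The scheme has \emph{size} $B\ge1$ if $\E\|z\|\le B$, $\E h^4\le B^4$ and $0\le\lambda\le B$ at every state. A critic $Q(s,a',\xi)$ has loss $\E(Q-(y-P))^2$. Its \emph{excess loss} is
\[
\mathcal E(Q)=\E(Q-Q^*)^2,\qquad Q^*=\E[y-P\mid s,a',\xi].
\]
\end{definition}

The hybrid noise of \citet{oh} draws $t$ log-uniformly from $[\sigma,1]$, sets $z=tZ$ and $h=\|z\|^2$, and takes $J=1$ with probability $t$. It has size $O(d)$ for every $\sigma$. Their critic has no side information, but we also allow $\xi=t$. By \eqref{eq:tweedie}, regression of the normalized time score $t\,\partial_t\log p_t$ is another isotropic scheme.

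\begin{theorem}[Separation]\label{thm:main}
For all sufficiently large $d$ there is a family of at most $2^d$ problems, indexed by $\theta$ and sharing a state distribution, with the following properties for $\varepsilon=\exp(-cd^{1/4})$.
\begin{enumerate}
\item[(a)] \emph{The data are optimal.} The rewards $R_\theta(s,\cdot)$ are $d$-Lipschitz, and every behavior action has norm at most $1$ and reward $1$.
\item[(b)] \emph{Good actions cannot be guessed.} For every policy $\pi$, the average of $\eta_\theta(\pi)$ over $\theta$ is at most $\varepsilon$. Also, $\E_sR_\theta(s,a)\le\varepsilon$ for every $\theta$ and $a$.
\item[(c)] \emph{One critic fits every problem.} For every isotropic scheme of size $B$ there is a critic $Q^\circ$ such that $\mathcal E_\theta(Q^\circ)\le B^3\varepsilon$ for all $\theta$.
\end{enumerate}
There is a second family that satisfies (a)--(c) with $\varepsilon=\exp(-d^{c})$ and has one more property.
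\begin{enumerate}
\item[(d)] \emph{Generative cloning is easy.} From $O(\log d)$ samples and with polynomially many real-number operations, a learner that knows the family outputs, with probability at least $1-1/d$, a policy of return at least $1-\varepsilon$ that can be sampled in $O(d)$ operations.
\end{enumerate}
\end{theorem}

\begin{corollary}[No Policy Extraction]\label{cor:main}
Suppose that a procedure requests critics for any number of adaptively chosen isotropic schemes of size $B$, receives for each a function of excess loss at most $B^3\varepsilon$, and then outputs a policy. It may know the family, use randomness and perform unlimited computation. For some $\theta$ and some valid answers, its expected return is at most $\varepsilon$, while the behavior policy has return $1$.
\end{corollary}

\begin{proof}
Answer each request with the corresponding $Q^\circ$. The law of the output does not depend on $\theta$, so (b) applies.
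\end{proof}

The corollary applies to greedy actors, Langevin actors and diffusion actors trained on the critic alone. In particular, a performance guarantee that uses only an excess loss bound of order $\mathrm{poly}(d)/n^{c}$ from $n$ samples requires $n\ge\exp(\Omega(d^{1/4}))$.

Two simple safeguards do not help. By (b), choosing the best of $n$ stored dataset actions at a new state gives return at most $n\varepsilon$. The regularizer $\E\|a-\pi(s)\|^2$ of \citet{fujimoto} is, by the proof of (c), the same in all problems up to an exponentially small error.

\section{Noise-Invariant Distributions}\label{sec:inv}

By Bayes' rule, a likelihood ratio that does not depend on the noise magnitude cancels from the posterior of that magnitude. We therefore look for two distant distributions whose likelihood ratio is almost the same function at every noise level. The starting point is a bit that is destroyed abruptly by noise. Throughout, $K$ is a sufficiently large integer.

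\begin{definition}[Threshold Pair]
Two laws $\mu^\pm$ on $\{\pm1\}^n$ with equal means form a $K$-threshold pair if $T(v)=\TV(\mu^+*\varphi_v,\mu^-*\varphi_v)$ satisfies
\[
T(1-1/K)\ge 1/4,\qquad T(1)\le e^{-K}.
\]
\end{definition}

\begin{lemma}\label{lem:pair}
There is a $K$-threshold pair with $n\le CK^3$. There is also one with $n\le K^{C}$ for which $\mu^\pm$ can be sampled, and $\mu^\pm*\varphi_v$ evaluated, in $O(n)$ operations.
\end{lemma}

\paragraph{Construction}
Let $k\ge C_1\max(n,K^3)$ for a large absolute constant $C_1$, and put $\ell=n+k$ and $\bar\tau=1+2/K$. Draw a point from $\mu^\pm$ and append $k$ zeros; call the resulting law $\bar\mu^\pm$. Then add Gaussian noise whose variance $\tau$ has an exponentially increasing probability density:
\begin{equation}\label{eq:block}
p^\pm=\int_{1/2}^{\bar\tau}w(\tau)\,\bar\mu^\pm*\varphi_\tau\,d\tau,\qquad w(\tau)\propto e^{K\tau}.
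\end{equation}
Write $x=(x^{\rm code},x^{\rm clock})\in\R^n\times\R^k$. The norm of the clock reveals the total variance approximately. Define
\[
p^0=\frac{p^++p^-}{2},\quad \delta=\frac{p^+-p^-}{2},\quad
G=\{\|x^{\rm clock}\|^2\le k(1+1/K)\},\quad u=\one_G\,\frac{\delta}{p^0}\in[-1,1].
\]

With constant probability $\tau$ is below the threshold, so $p^+$ and $p^-$ are far apart. Further noise of variance $t$ translates $w$. This multiplies $w$ by the constant $e^{-Kt}$, except at the two ends of its range. The lower end has exponentially small mass. The upper end lies beyond the threshold, where the bit has disappeared, and the clock keeps its contribution outside $G$. The next theorem makes this precise for noise of any fixed radius, and therefore for mixtures over radii.

\begin{theorem}[Noise Invariance]\label{thm:inv}
The laws in \eqref{eq:block} satisfy $\TV(p^+,p^-)\ge1/200$ and, for every $r\ge0$,
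\[
\big\|\,p^\pm*\omega_r-(1\pm u)\,(p^0*\omega_r)\,\big\|_1\le(1+r)\,e^{-K/3}.
\]
\end{theorem}

Theorem~\ref{thm:main} uses about $K/10$ independent blocks of this kind, each carrying one bit. Each block has dimension of order $K^3$, which gives the exponent $1/4$.

A constant number of blocks already has a consequence outside RL. Let $N_tp$ denote either the law of $X+\sqrt tZ$ or the variance-preserving law of $e^{-t/2}X+\sqrt{1-e^{-t}}Z$, where $X\sim p$.

\begin{theorem}[Noise-Level Classification]\label{thm:clf}
For either noising process and all sufficiently large $d$, there are laws $q^+,q^-,q^0$ on $\R^d$ and functions $g^\pm\ge0$ such that $\TV(q^+,q^-)\ge0.99$ and
\[
\sup_{t\ge0}\|N_tq^\pm-g^\pm\,N_tq^0\|_1\le\exp(-cd^{1/3}).
\]
Hence, for every prior on $t$, one classifier is within $\exp(-cd^{1/3})$ of the true posterior of $t$ in expected total variation, under both $q^+$ and $q^-$.
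\end{theorem}

\section{Noise Distribution Selection}

Theorem~\ref{thm:main} shows that tuning the scale or the tails of isotropic noise cannot give a general guarantee. We now show that directional information does. For $S\ge1$ and an integer $N$, consider the variances $t_j=N/(jS)$, $j=1,\dots,N$.

\begin{definition}[Shifted Noise Injection]
Draw $\xi=(j,i,b)$ uniformly from $\{1,\dots,N\}\times\{1,\dots,d\}\times\{\pm1\}$ and set $a'=a+\sqrt{t_j}\,(Z+be_i)$, where $e_i$ is the $i$th basis vector. The critic $Q(s,a',\xi)$ is regressed on $y-\|a-a'\|^2$.
\end{definition}

\begin{theorem}[Directional Information Suffices]\label{thm:pos}
Let $L,C_0\ge1$ and $\alpha\in(0,1)$. There are $S,N$ and $1/\varepsilon_0$, polynomially bounded in $(d,L,C_0,1/\alpha)$, such that the following holds in every problem whose reward is $L$-Lipschitz in the action.
\begin{enumerate}
\item[(a)] Denoisers at the variances $t_j$ with average excess squared loss at most $\varepsilon_0$ yield a policy of return at least $\eta(p_D)-\alpha$.
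\item[(b)] A shifted-noise critic with excess loss at most $\varepsilon_0$ yields a policy of return at least $\eta(\pi)-\alpha$ for every $\pi$ with $d\pi/dp_D\le C_0$.
\end{enumerate}
Both policies use polynomially many evaluations of the learned function and no other access to the data.
\end{theorem}

Part (a) is the known guarantee for diffusion samplers, and part (b) reduces to it. On the problems of Theorem~\ref{thm:main}, both give return $1-\alpha$. The accuracy in (a) is attainable there from polynomially many samples: the denoising loss is bounded by $4$, so empirical risk minimization over the at most $2^d$ exact denoisers has excess loss $O(\sqrt{d/n})$ from $n$ samples, with high probability.

\section{Conclusion}

A distance penalty under isotropic noise and a denoiser determine the same behavior policy when they are learned exactly, but only the denoiser does so at polynomial accuracy. The gap persists for all noise scales, penalty shapes and actors. It disappears when the regression problem reveals the direction of the noise.

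\paragraph{Limitations}
The separation is a worst-case, asymptotic statement with large constants. It does not conflict with the performance of PANI on benchmarks with few action dimensions. It limits what a small loss certifies, and a particular network may still succeed through its inductive bias. Noise that is not rotation invariant, such as coordinatewise Laplace noise, is not covered, apart from the uniform component in Definition~\ref{def:scheme}. We do not know whether the exponents $1/4$ and $1/3$ are optimal. Finally, the policy in Theorem~\ref{thm:pos}(b) is iterative, so it does not retain the inference speed of PANI.

\appendix
\section*{Appendix}

\section{Related Works}\label{app:related}

\paragraph{Offline RL}
\citet{oh} identify the exact PANI critic with the $Q$-function of a modified MDP and prove OOD avoidance for finite spaces and small noise. Our result is consistent with theirs, since it concerns approximate minimizers of the population loss. Sampling behavior actions and reranking them by value, which we use in Theorem~\ref{thm:pos}(b), is the approach of IDQL \citep{idql}, among others.

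\paragraph{Learning Distributions from Noise Levels}
Telescoping density-ratio estimation \citep{rhodes} and time score matching \citep{choi} recover a density from exact predictions about the noise level. \citet{yu} bound the error of this recovery in terms of the time score error on clean data, whereas training controls it on noisy data. \citet{yadin} derive a denoiser from the exact noise-level classifier, and find experimentally that training with the classification loss alone gives poor samples.

The closest observations are those of \citet{ouyang}. They show that time scores can miss the weights of mixture components that remain separated. They also note that $g(x)p_t(x)$ has the same classification loss as $p_t(x)$ for any positive $g$ that preserves normalization. Such a family is in general not obtained by adding noise to any distribution, so this does not exclude a recovery method that uses the noising dynamics. Theorem~\ref{thm:clf} shows that the ambiguity occurs, up to error $\exp(-cd^{1/3})$, between true noising paths over all noise levels. We know of no earlier lower bound of this kind that applies to every recovery method.

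\paragraph{Coding Constructions}
A threshold pair is a one-bit wiretap code \citep{wyner}, and the techniques in Lemma~\ref{lem:pair} are not new. The first construction uses channel resolvability \citep{han}. The second uses polarization \citep{arikan,mv} with the potential function of \citet{gx}. \citet{xun} use random subsets of the hypercube to prove polynomial query lower bounds for diffusion samplers. Our new ingredient is the exponential variance profile with a clock, which conceals the threshold from all isotropic schemes at once.

\section{Proofs}

\subsection{Threshold Pairs}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Put $v_0=1-1/K$. Let $I(v)$ be the mutual information between a uniform sign $X$ and $X+\sqrt vZ$. Its derivative with respect to $1/v$ is half the minimum mean-square error \citep{guo}, so $I(v_0)-I(1)\ge c/K$. We use two operations that double the dimension of a pair:
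\[
\text{copy: }\ \mu^\pm\otimes\mu^\pm,\qquad\qquad
\text{share: }\ \tfrac12\big(\mu^+\otimes\mu^\pm+\mu^-\otimes\mu^\mp\big).
\]
Sharing replaces $\frac12(\mu^+-\mu^-)$ by its tensor square, so it squares $T(v)$. It also makes the two means equal, since each half has law $\frac12(\mu^++\mu^-)$.

\emph{The first pair.} Let $X$ be uniform on $\{\pm1\}^n$, let $Y=X+\sqrt vZ$ have density $f_v$, and put $i_v(x,y)=\log(\varphi_v(y-x)/f_v(y))$. Then
\[
i_v(X,Y)=\sum_{j=1}^n\log\frac{2}{1+e^{-2X_jY_j/v}}
\]
has mean $nI(v)$ and is a $2\sqrt{n/v}$-Lipschitz function of the standard Gaussian vector $(X_jZ_j)_j$. Put $\zeta=(I(v_0)-I(1))/4$. For $v\ge1/2$, a deviation of $n\zeta$ in a given direction has probability at most $e^{-n\zeta^2/16}$.

Let $\mu^\pm$ be the empirical laws of two independent lists of $M=\lceil e^{n(I(1)+2\zeta)}\rceil$ independent uniform points. Split each summand $\varphi_1(y-x)$ of $\mu^\pm*\varphi_1$ according to whether $i_1(x,y)>n(I(1)+\zeta)$. The part where this holds contributes at most $2e^{-n\zeta^2/16}$ to $\E\|\mu^\pm*\varphi_1-f_1\|_1$. The average of the remaining parts has variance at most $e^{n(I(1)+\zeta)}f_1(y)^2/M$ at each $y$. Therefore
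\[
\E\,T(1)\le2e^{-n\zeta^2/16}+e^{-n\zeta/2}.
\]
At variance $v_0$, answer $+$ if some $x$ in the first list has $i_{v_0}(x,y)\ge n(I(1)+3\zeta)$. Under $\mu^+$ this test errs with average probability at most $e^{-n\zeta^2/16}$. Under $\mu^-$ the observation is independent of the first list, so $\E e^{i_{v_0}(x,y)}=1$ for each of its points. By Markov's inequality and a union bound, the test errs with average probability at most $2e^{-n\zeta}$.

For $n=CK^3$, both $\E\,T(1)$ and $\E[1-T(v_0)]$ are at most $e^{-2K}$. Some choice of lists thus has $T(1)\le e^{-K}$ and $T(v_0)\ge1/2$. Sharing once gives a threshold pair.

\emph{The second pair.} Start from the point masses at $\pm1$. For a pair and a variance $v$, let $\vartheta$ be the posterior mean of a uniform sign $b$ given a sample from $\mu^b*\varphi_v$. Let $H(v)$ be the conditional entropy of $b$ in bits, and put
\[
D(v)=\E\sqrt{1-\vartheta^2}=\int\sqrt{(\mu^+*\varphi_v)(\mu^-*\varphi_v)}.
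\]
We have $T=\E|\vartheta|$, and the binary entropy of $(1+\vartheta)/2$ lies between $1-\vartheta^2$ and $\sqrt{1-\vartheta^2}$. With Jensen's inequality this gives
\begin{equation}\label{eq:DT}
D^2\le H\le D,\qquad 1-D\le T\le\sqrt{1-D^2}.
\end{equation}
In every pair generated by the two operations, a coordinate sign change exchanges the two laws. Applying the chain rule to $(b_1b_2,b_2)$, for two independently transmitted signs, therefore gives $H_{\rm share}+H_{\rm copy}=2H$.

Copying squares $D$. Sharing replaces $\vartheta$ by a product $\vartheta_1\vartheta_2$ of independent copies. With $x_j=\sqrt{1-\vartheta_j^2}$, the quantity $\sqrt{1-\vartheta_1^2\vartheta_2^2}=\sqrt{x_1^2+x_2^2-x_1^2x_2^2}$ is convex in each $x_j$ and at most $x_1+x_2-x_1x_2$. Hence
\[
D\sqrt{2-D^2}\le D_{\rm share}\le D(2-D),\qquad
1-D_{\rm share}\le\frac{(1-D^2)^2}{1+D\sqrt{2-D^2}}\le(1-D)(1-D^2).
\]
For $F(x)=\sqrt{x(1-x)}$ it follows that
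\[
\frac{F(D_{\rm copy})+F(D_{\rm share})}{2}\le\kappa F(D),\qquad
\kappa=\max_{0\le x\le1}\frac{\sqrt{x(1+x)}+\sqrt{(2-x)(1-x^2)}}{2}.
\]
Here $\kappa<1$: the squared numerator is at most $4-2x^2(1-x)$, and it equals $2$ at both endpoints.

Apply $j$ independent, uniformly chosen operations. Then $\E F(D(v))\le\kappa^j$, and $\E H(v)$ is unchanged. By \eqref{eq:DT}, $H\le D\le H+F(D)$, so
\[
\E[D(1)-D(v_0)]\ge c/K-\kappa^j.
\]
Suppose that every sequence of operations has $D(1)<1/2$ or $D(v_0)>K^{-2}$. In the first case $D(1)\le F(D(1))$, and in the second $1-D(v_0)\le KF(D(v_0))$. Thus $\E[D(1)-D(v_0)]\le(K+1)\kappa^j$, a contradiction for $j=\lceil C\log K\rceil$.

By \eqref{eq:DT}, some sequence therefore has $T(1)\le\sqrt3/2$ and $T(v_0)\ge1-K^{-2}$. Share $j'$ more times, where $7K\le2^{j'}<14K$. Then $T(1)\le(\sqrt3/2)^{7K}\le e^{-K}$ and $T(v_0)\ge1-14/K\ge1/4$, in dimension $n=2^{j+j'}\le K^C$. Sampling and density evaluation follow the defining recursion on a binary tree with $n$ leaves.
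\end{proof}

\subsection{Noise Invariance of One Block}

We first show that $p^+$ and $p^-$ can be distinguished, which proves the first claim of Theorem~\ref{thm:inv}. In dimension $n$ we have $\|\partial_v\varphi_v\|_1=\E\big|\|Z\|^2-n\big|/(2v)$, and hence
\begin{equation}\label{eq:var}
\|\varphi_v-\varphi_{v'}\|_1\le\sqrt{2n}\,|v-v'|\qquad(v,v'\ge1/2).
\end{equation}

\begin{lemma}\label{lem:test}
There is $\psi_0:\R^\ell\to[-1,1]$ with $\int\psi_0\,\delta\ge1/200$. For the second pair of Lemma~\ref{lem:pair}, it can be evaluated in $O(\ell)$ operations. There is also a $C\ell^{1/4}$-Lipschitz $\psi:\R^\ell\to[-1,1]$ with $\int\psi\,p^\pm=\pm\beta$ for some $\beta\ge1/800$.
\end{lemma}

\begin{proof}
Put $\delta_v=\frac12(\mu^+-\mu^-)*\varphi_v$, so that $\|\delta_v\|_1=T(v)$. Let $\hat\tau$ be $\|x^{\rm clock}\|^2/k$ clipped to $[1/2,\bar\tau]$, and set $\psi_0(x)=\operatorname{sign}\delta_{\hat\tau}(x^{\rm code})$. Given $\tau$, the code and clock are independent and $\E|\hat\tau-\tau|\le3/\sqrt k$. Using $\int\operatorname{sign}(f')f\ge\|f\|_1-2\|f-f'\|_1$ and \eqref{eq:var}, we obtain
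\[
\int\psi_0\,\delta\ge\E\,T(\tau)-9\sqrt{n/k}.
\]
The function $T$ is nonincreasing, and $\Pr(\tau\le1-1/K)\to e^{-3}>1/25$ as $K\to\infty$. Thus $\E\,T(\tau)\ge1/100$, and the first claim holds for large $C_1$.

Next put $v=1/(400\sqrt{2\ell})$ and $\psi_1=\psi_0*\varphi_v$. This function is $v^{-1/2}$-Lipschitz. By \eqref{eq:var} in dimension $\ell$, $\|\delta*\varphi_v-\delta\|_1\le1/400$, so $\int\psi_1\delta\ge1/400$. Take $\psi=\frac12(\psi_1-\int\psi_1p^0)$.
\end{proof}

Averaging over spheres multiplies an eigenfunction of the Laplacian by a constant. We need a stable form of this fact. Let $j(r)=\int\cos(\sqrt{2K}x_1)\,d\omega_r(x)\in[-1,1]$.

\begin{lemma}\label{lem:mean}
Let $f$ be a smooth function on $\R^\ell$ that is integrable together with all its derivatives. For every measurable set $U$ and every $r\ge0$,
\[
\|\one_U\,(f*\omega_r-j(r)f)\|_1\le\frac{r}{\sqrt{2K}}\,\sup_{r'\ge0}\big\|\one_U\,\big((\Delta f+2Kf)*\omega_{r'}\big)\big\|_1 .
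\]
\end{lemma}

\begin{proof}
Call the supremum $M$. Spherical means satisfy the Darboux equation \citep{john},
\[
\Big(\partial_r^2+\frac{\ell-1}{r}\partial_r\Big)(f*\omega_r)=(\Delta f)*\omega_r .
\]
The same equation for $\cos(\sqrt{2K}x_1)$ gives $j''+\frac{\ell-1}{r}j'+2Kj=0$. For a function $g$ with $|g|\le\one_U$, put $Y(r)=\int g\,(f*\omega_r-j(r)f)$. Then $Y(0)=Y'(0)=0$ and
\[
\Big|Y''+\frac{\ell-1}{r}Y'+2KY\Big|\le M .
\]
The energy $W=(Y')^2+2KY^2$ satisfies $W'\le2M|Y'|\le2M\sqrt W$. Hence $\sqrt{2K}\,|Y(r)|\le\sqrt{W(r)}\le Mr$. Take the supremum over $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
For $0\le x\le1$, a $\chi^2_k$ variable deviates from its mean by $kx$ in a given direction with probability at most $e^{-kx^2/8}$. Since $k\ge C_1K^3$,
\begin{equation}\label{eq:clock}
\int_{G^c}\varphi_v\le e^{-K}\quad(v\le1),\qquad\qquad
\int_{G+x}\varphi_v\le e^{-K}\quad(v\ge\bar\tau,\ x\in\R^\ell).
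\end{equation}
The second bound also uses that translating a centered ball cannot increase its Gaussian measure \citep{anderson}. The first bound, together with $T(v)\le e^{-K}$ for $v\ge1$, gives
\begin{equation}\label{eq:out}
\|\one_{G^c}\delta\|_1\le\int w(\tau)\,T(\tau)\Big(\int_{G^c}\varphi_\tau\Big)d\tau\le e^{-K}.
\end{equation}
Since $\Delta\varphi_\tau=2\partial_\tau\varphi_\tau$ and $w'=Kw$, the integrand of $(\Delta+2K)p^\pm$ is a derivative in $\tau$. Thus
\[
(\Delta+2K)p^\pm=2w(\bar\tau)\,\bar\mu^\pm*\varphi_{\bar\tau}-2w(1/2)\,\bar\mu^\pm*\varphi_{1/2},
\]
where $w(\bar\tau)\le2K$ and $w(1/2)\le2Ke^{-K/2}$. From $T(\bar\tau)\le e^{-K}$ and the second bound in \eqref{eq:clock}, respectively, we obtain
\[
\|(\Delta+2K)\delta\|_1\le8Ke^{-K/2},\qquad
\sup_{r'}\big\|\one_G\,\big(((\Delta+2K)p^0)*\omega_{r'}\big)\big\|_1\le8Ke^{-K/2}.
\]
Because $up^0=\one_G\delta$, we have the identity
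\begin{equation}\label{eq:three}
\delta*\omega_r-u\,(p^0*\omega_r)=\big(\delta*\omega_r-j(r)\delta\big)+j(r)\one_{G^c}\delta-u\,\big(p^0*\omega_r-j(r)p^0\big).
\end{equation}
Apply Lemma~\ref{lem:mean} with $U=\R^\ell$ to the first term, \eqref{eq:out} to the second, and Lemma~\ref{lem:mean} with $U=G$ to the third. The total is at most $e^{-K}+8\sqrt{2K}\,re^{-K/2}\le(1+r)e^{-K/3}$. Since $p^\pm=p^0\pm\delta$, the theorem follows.
\end{proof}

\subsection{From Noise Invariance to the Separation}

The next lemma converts invariance into a statement about posteriors.

\begin{lemma}\label{lem:post}
Let $\Lambda$ and $\Lambda_0$ be laws of a pair $(X,W)$, and suppose that $\|\Lambda-g(X)\Lambda_0\|_1\le\varepsilon_1$ for some $g\ge0$. Then $\E_\Lambda\|\Lambda(\cdot\mid X)-\Lambda_0(\cdot\mid X)\|_1\le2\varepsilon_1$.
\end{lemma}

\begin{proof}
The measure $g\Lambda_0$ has conditional kernel $\Lambda_0(\cdot\mid X)$, and its $X$-marginal is within $\varepsilon_1$ of that of $\Lambda$. Replacing its marginal by that of $\Lambda$ therefore gives a measure within $2\varepsilon_1$ of $\Lambda$. The distance between these last two measures is the stated expectation.
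\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m=\lfloor K/10\rfloor$ and $k=\lceil C_1\max(n,K^3)\rceil$. Take $K=\lfloor cd^{1/4}\rfloor$ for the first pair of Lemma~\ref{lem:pair} and $K=\lfloor d^c\rfloor$ for the second, with $c$ small enough that $m\ell\le d$. It suffices to prove each bound with $e^{-cK}$ in place of $\varepsilon$. Since $d\le K^C$, polynomial factors in $d$ can be absorbed by decreasing $c$.

\emph{The problems.} For $a\in\R^d$, let $x_1,\dots,x_m\in\R^\ell$ be the first $m$ blocks of $4\sqrt d\,a$. For $b\in\{\pm1\}^m$, let $q_b$ be the law of $a$ under which the blocks are independent, $x_i\sim p^{b_i}$, and the remaining coordinates are zero. Define $q_0$ in the same way with $p^0$ in every block. With $\psi,\beta$ from Lemma~\ref{lem:test}, put
\[
\Psi_b(a)=\frac1m\sum_{i=1}^mb_i\psi(x_i),\qquad
r_b(a)=\min\big\{1,\max\{0,\,4\Psi_b(a)/\beta-1\}\big\},
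\]
and let $E_b=\{a:\|a\|\le1,\ r_b(a)=1\}$. The state $s$ is uniform on $\{\pm1\}^m$, and $\theta\in\{\pm1\}^m$. Writing $b=(\theta_is_i)_i$, problem $\theta$ has the deterministic reward and behavior policy
\[
R_\theta(s,a)=r_b(a),\qquad p_D(\cdot\mid s)=q_b(\cdot\mid E_b).
\]
Hoeffding's inequality gives $q_b(\Psi_b<\beta/2)\le e^{-m\beta^2/8}$. Under $q_b$ we also have $4\sqrt d\|a\|\le\sqrt d+\sqrt2\|Z\|$, where $\Pr(\|Z\|>2\sqrt d)\le e^{-d/2}$. Therefore
\begin{equation}\label{eq:event}
q_b(E_b)\ge1-e^{-cK}.
\end{equation}

\emph{Parts (a) and (b).} The Lipschitz constant of $r_b$ is $O(d^{3/4})$, which is at most $d$. The rest of (a) holds by construction. For a fixed action and uniform $b$, Hoeffding's inequality gives
\[
\E_b\,r_b(a)\le\Pr(\Psi_b(a)>\beta/4)\le e^{-m\beta^2/32}.
\]
The vector $b$ is uniform if either $\theta$ or $s$ is uniform and the other is fixed. This proves (b).

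\emph{Part (c).} Fix a scheme and a state. Put $X=(\xi,a')$ and $W=(J,\|z\|)$. Let $\Lambda_b$ and $\Lambda_0$ be the laws of $(X,W)$ when $a\sim q_b$ and $a\sim q_0$. Writing $x_i'$ for the blocks of $4\sqrt d\,a'$, define
\[
g_b(a')=\prod_{i=1}^m\big(1+b_iu(x_i')\big)\in[0,2^m].
\]
On $\{J=0\}$, condition on $\xi$, on the norms of the $m$ blocks of $z$, and on its remaining coordinates. By rotation invariance, the blocks of $z$ are then independent and uniform on spheres. Apply Theorem~\ref{thm:inv} to one block at a time. Every factor has mass at most $2$, so this event contributes at most $m2^m(1+4\sqrt dB)e^{-K/3}$ to $\|\Lambda_b-g_b\Lambda_0\|_1$.

On $\{J=1\}$, the laws $\Lambda_b$ and $\Lambda_0$ agree. If $g_b(a')\ne1$, some block lies in $G$, and all $k$ corresponding clock coordinates of $a'$ lie in $[-1/2,1/2]$. This event therefore contributes at most $m2^m2^{-k}$.

Let $\Lambda$ be the law of $(X,W)$ under the behavior policy. Since $2^m\le e^{0.07K}$, the two bounds and \eqref{eq:event} give an absolute constant $c_2>0$ such that
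\begin{equation}\label{eq:joint}
\|\Lambda-g_b\Lambda_0\|_1\le Be^{-c_2K}.
\end{equation}

We now turn to the targets, for which $y=1$. Define a function of $(X,W)$ that does not depend on $\theta$:
\[
\bar P=\begin{cases}h(s,\xi,\|z\|),&J=0,\\ \lambda\int\|a-a'\|^2\,dq_0(a),&J=1.\end{cases}
\]
The laws $q_b$ and $q_0$ have the same mean and the same value of $\E\|a\|^2$, because $\mu^\pm$ have equal means and are supported on the hypercube. Their fourth moments are bounded by $C$. By \eqref{eq:event} and Cauchy--Schwarz, conditioning on $E_b$ changes $\E\|a-a'\|^2$ by at most $e^{-cK}$ for each fixed $a'\in\A$. Consequently,
\begin{equation}\label{eq:target}
\big|Q^*-1+\E_\Lambda[\bar P\mid X]\big|\le Be^{-cK},\qquad \E_\Lambda\bar P^4\le(CdB)^4 .
\end{equation}
Let $\bar P_M$ be $\bar P$ clipped to $[-M,M]$, where $M=Be^{c_2K/4}$, and set
\[
Q^\circ(s,a',\xi)=1-\E_{\Lambda_0}[\bar P_M\mid X].
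\]
This critic does not depend on $\theta$. By Lemma~\ref{lem:post} and \eqref{eq:joint}, the difference $\E_\Lambda[\bar P_M\mid X]-\E_{\Lambda_0}[\bar P_M\mid X]$ has mean absolute value at most $2MBe^{-c_2K}$ under $\Lambda$. It is bounded by $2M$, so its mean square is at most $4B^3e^{-c_2K/2}$. The clipping error satisfies
\[
\E_\Lambda(\bar P-\bar P_M)^2\le\E_\Lambda\bar P^4/M^2\le Cd^4B^2e^{-c_2K/2}.
\]
Combining these bounds with \eqref{eq:target} and averaging over states gives $\mathcal E_\theta(Q^\circ)\le B^3e^{-cK}$.

\emph{Part (d).} Without the conditioning on $E_b$, we have $\E[s_i\psi_0(x_i)]=\theta_i\int\psi_0\delta$. The conditioning changes this by at most $2e^{-cK}$. By Hoeffding's inequality and a union bound, the signs of these empirical averages over $C\log d$ samples recover $\theta$ with probability at least $1-1/d$. The learner then samples from $q_b$ and projects onto $\A$. This takes $O(d)$ operations and, by \eqref{eq:event}, has return at least $1-e^{-cK}$.
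\end{proof}

\subsection{Noise-Level Classification}

\begin{proof}[Proof of Theorem~\ref{thm:clf}]
Both processes satisfy $N_tN_\tau=N_{t+\tau}$. Use the first threshold pair. Let $\tau_1=1$ for the additive process and $\tau_1=\log2$ for the variance-preserving one. Then $\TV(N_\tau\bar\mu^+,N_\tau\bar\mu^-)$ equals $T(\tau)$ and $T(e^\tau-1)$, respectively. In both cases it is at least $1/4$ for $\tau\le\tau_1-1/K$ and at most $e^{-K}$ for $\tau\ge\tau_1$.

Let $p^\pm=\int w(\tau)N_\tau\bar\mu^\pm d\tau$, with $w(\tau)\propto e^{K\tau}$ on $[\tau_1-1/2,\tau_1+2/K]$. Let $G$ be the set where $\|x^{\rm clock}\|^2$ is at most its mean at time $\tau_1+1/K$. Define $p^0,\delta,u$ as before. For large $C_1$, the chi-square bound gives $N_\tau\bar\mu^\pm(G^c)\le e^{-K}$ for $\tau\le\tau_1$ and $N_\tau\bar\mu^\pm(G)\le e^{-K}$ for $\tau\ge\tau_1+2/K$. In particular, $\|\one_{G^c}\delta\|_1\le e^{-K}$.

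The measure $N_tp^\pm-e^{-Kt}p^\pm$ mixes the laws $N_\tau\bar\mu^\pm$ with weight $w(\tau-t)-e^{-Kt}w(\tau)$. This weight vanishes where the two supports overlap. Its positive part has mass at most $1$ and lies above $\tau_1+2/K$. Its negative part has mass at most $w(\tau_1-1/2)/K\le2e^{-K/2}$. Thus
\[
\|N_t\delta-e^{-Kt}\delta\|_1\le3e^{-K/2},\qquad
\|\one_G(N_tp^0-e^{-Kt}p^0)\|_1\le3e^{-K/2}.
\]
The identity \eqref{eq:three}, with $N_t$ and $e^{-Kt}$ in place of $*\,\omega_r$ and $j(r)$, gives $\|N_tp^\pm-(1\pm u)N_tp^0\|_1\le7e^{-K/2}$ for all $t$.

On the support of $w$, the variance of $N_\tau$ and its derivative in $\tau$ are bounded above and below by positive constants. The clock therefore estimates $\tau$ with mean error at most $C/\sqrt k$. Since codewords have norm $\sqrt n$, differentiating the Gaussian density gives $\|N_\tau\mu^\pm-N_{\tau'}\mu^\pm\|_1\le C\sqrt n\,|\tau-\tau'|$ there. The first part of the proof of Lemma~\ref{lem:test} now gives $\TV(p^+,p^-)\ge1/100-C\sqrt{n/k}\ge1/200$.

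Let $q^\pm$ and $q^0$ be products of a sufficiently large constant number of copies of $p^\pm$ and $p^0$, padded with independent standard Gaussian coordinates. Hoeffding's inequality gives $\TV(q^+,q^-)\ge0.99$. Let $g^\pm$ be the product of the factors $1\pm u$. Replacing one block at a time gives an error of at most $Ce^{-K/2}$, and we may take $K=\lfloor cd^{1/3}\rfloor$. The statement about posteriors follows from Lemma~\ref{lem:post}.
\end{proof}

\subsection{Policies from Directional Information}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Part (a) follows the stochastic localization argument of \citet{elalaoui} and \citet{benton}. Let $\Pi$ be the projection onto $\A$ and put $\nu=S/N$. Let $\hat m_j(s,x)$ estimate $\E[a\mid s,\ a+\sqrt{t_j}Z=x]$, and let $\bar e$ be the mean squared error averaged over $j$ and $s$. Starting from $Y_1=\sqrt\nu Z_0$, run
\[
Y_{j+1}=Y_j+\nu\,\Pi\hat m_j(s,t_jY_j)+\sqrt\nu Z_j\quad(1\le j<N),\qquad \hat x=Y_N/S .
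\]
Compare this with $X_v=va+W_v$, where $W$ is a Brownian motion. In its own filtration, $X$ is a Brownian motion with drift $M_v=\E[a\mid s,X_v]$, and $M$ is a martingale with $\|M_v\|^2\le d$. By Girsanov's theorem, the KL divergence from this process to the interpolated sampler is half the integrated mean squared difference of the drifts, evaluated along $X$.

By martingale orthogonality, the difference on the $j$th interval splits into $\E\|M_v-M_{j\nu}\|^2$ and the estimation error at its left endpoint. The former terms telescope to at most $\nu d$. The zero drift on the first interval contributes at most $\nu d$, and the other estimation errors contribute at most $S\bar e$ on average over states. Pinsker's and Jensen's inequalities give
\[
\E_s\,\TV\big(\mathrm{law}(\hat x\mid s),\ p_D(\cdot\mid s)*\varphi_{1/S}\big)\le\Gamma:=\sqrt{\frac{Sd}{2N}+\frac{S\bar e}{4}} .
\]
Playing $\Pi\hat x$ thus gives return at least $\eta(p_D)-\Gamma-L\sqrt{d/S}$.

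For (b), write $x=a+\sqrt{t_j}Z$. Expanding the square gives
\[
Q^*\big(s,x+b\sqrt{t_j}e_i,(j,i,b)\big)=\E\big[y-\|a-x\|^2-t_j\mid s,x\big]+2b\sqrt{t_j}\,\big(\E[a_i\mid s,x]-x_i\big).
\]
Let $Q_{j,i,b}(x)$ be the learned critic at the same argument, and let $\mathcal E$ be its excess loss. Define
\[
\hat m_j(s,x)_i=x_i+\frac{Q_{j,i,+}(x)-Q_{j,i,-}(x)}{4\sqrt{t_j}},\qquad
\hat R(x)=\frac1{2d}\sum_{i,b}Q_{N,i,b}(x).
\]
Since $t_j\ge1/S$, these denoisers have $\bar e\le dS\mathcal E/4$. For $x=a+Z/\sqrt S$, the Lipschitz property gives
\[
\E|\hat R(x)-R(s,\Pi x)|\le\Gamma':=\sqrt{N\mathcal E}+L\sqrt{d/S}+(d+1)/S .
\]
Run the sampler $n$ times and play the projection of the candidate with the largest $\hat R$.

Replacing the candidates by exact samples $a_l+Z_l/\sqrt S$ changes the return by at most $n\Gamma$. For exact samples, ranking by $\hat R$ loses at most $2n\Gamma'$, and replacing each projected candidate by $a_l$ loses at most $n\Gamma'$. Finally, rejection sampling with acceptance probability $(d\pi/dp_D)/C_0$ finds a sample of $\pi$ among the $a_l$ except with probability $e^{-n/C_0}$. Hence $\E\max_lR(s,a_l)\ge\eta(\pi)-e^{-n/C_0}$, and the return is at least
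\[
\eta(\pi)-e^{-n/C_0}-n(\Gamma+3\Gamma').
\]
Take $n=\lceil C_0\log(2/\alpha)\rceil$. Choosing first $S$, then $N$, and then $1/\varepsilon_0$ polynomially large makes $n(\Gamma+3\Gamma')\le\alpha/2$. These choices can also be made to keep the loss in (a) below $\alpha$.
\end{proof}

\end{document}
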